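\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\dv}{div}

\title{Bases of anti-potential games:\\
bounded condition number and the price of integrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hwang and Rey-Bellet showed that the orthogonal complement of the two player
potential games has a basis of extended Rock-Paper-Scissors games (symmetric
case) or extended Matching Pennies games (bi-matrix case). We determine, up to a
constant factor, how close to orthogonal such a basis can be. Their symmetric
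basis on $l\ge4$ strategies has condition number $\sqrt l$. For $l\ge31$ we
prove that it is the unique optimum, up to relabeling and signs, among the bases
in which integer games have integer coordinates. Without this restriction the
condition number can be bounded by a (very large) absolute constant, for every
$l\ge3$. For $l\times m$ bi-matrix games with $2\le l\le m$, the best integral
basis has condition number of order $\sqrt m$, and a bound independent of $m$ is
attainable by non-integral bases exactly when $l\ge3$. As applications we obtain
minimal cycle criteria that measure the Euclidean distance to the potential
games up to a constant factor, and two-dimensional hypertrees with bounded edge
degrees and a uniform spectral gap.
\end{abstract}

\section{Introduction}

Whether a two player game has a potential can be decided by adding up payoff
differences around short cycles. The cycles have length four in bi-matrix games
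and length three in symmetric games \citep{MS96,HS98}. \citet{HR11} explained
these criteria as orthogonality relations. The orthogonal complement of the
potential games, which they call the space of \emph{anti-potential} games, is
spanned by Matching Pennies or Rock-Paper-Scissors games extended by zeros, and
a cycle sum is the scalar product with one of these games. Related
decompositions are due to \citet{San10} and \citet{CMOP11}, and a
non-redundant list of cycle equations is used by \citet{Hin11}.

Hwang and Rey-Bellet were interested in how far a game is from having a
potential. Cycle sums over a basis measure this distance well only if the basis
is well-conditioned. Their abstract calls their bases orthonormal, but their
propositions claim only that they are bases, and in fact no basis of
Rock-Paper-Scissors games on four or more strategies is orthogonal. (Orthogonal
bases made of other games are available; see \citealp{SB16}.) We ask how small
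the condition number $\kappa$ of a basis of Rock-Paper-Scissors or Matching
Pennies games can be.

The answer depends on an arithmetic property. Call a basis \emph{integral} if
every anti-potential game with integer payoffs has integer coordinates in it.
The bases of Hwang and Rey-Bellet are integral. The table gives our results on
$\kappa$; the implied constants are absolute.

\begin{center}
\begin{tabular}{lccc}
\hline
 & Hwang--Rey-Bellet & best integral & best overall\\
\hline
symmetric, $l\ge31$ strategies & $\sqrt l$ & $\sqrt l$ & $\Theta(1)$\\
$l\times m$, $\;3\le l\le m$ & $\Theta(lm)$ & $\Theta(\sqrt m)$ & $\Theta(1)$\\
$2\times m$ & $\Theta(m)$ & $\Theta(\sqrt m)$ & $\Theta(\sqrt m)$\\
\hline
\end{tabular}
\end{center}

\noindent
The constant in the bound $\Theta(1)$ is enormous, so this bound is of
asymptotic rather than numerical interest. It has two applications.

\medskip\noindent\textbf{Cycle criteria:}
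When each player has at least three strategies, there is a list of cycle
equations, of the least possible length, whose residuals give the Euclidean
distance to the potential games up to a constant factor. General selection
theorems stop on either side of this statement. Sparsification \citep{BSS12}
gives a well-conditioned weighted family whose size exceeds the dimension by a
constant factor. Restricted invertibility \citep{BT87} gives an independent
family whose size is a constant fraction of the dimension. The $2\times m$ case
shows that a well-conditioned basis need not exist.

\smallskip\noindent\textbf{Hypertrees:}
A basis of Rock-Paper-Scissors games is the same thing as a two-dimensional
hypertree in the sense of \citet{Kal83}. \citet{VW22} proved spectral expansion
for the union of logarithmically many random hypertrees, and \citet{Mes23}
proved coboundary expansion modulo 2 for the union of a large constant number of
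them. Coboundary expanders of bounded edge degree had earlier been built from
unions of designs \citep{LLR19}. We show that a \emph{single} hypertree can have
bounded edge degrees and a uniform spectral gap, which is impossible for
ordinary trees. We know of no earlier example. Our lower bound shows that such
hypertrees must have torsion. A link between expansion and torsion was found for
3-manifolds by \citet{Zun24}.

\medskip
Section 2 translates the problem into the language of circulations and proves
the lower bounds. Section 3 constructs the well-conditioned bases, and Section 4
gives the applications. A counting argument and the last case of the
construction are in the Appendix.

\section{Lower Bounds for Bases of Anti-potential Games}

\subsection{Games as circulations}

A \emph{flow} on a connected graph $G$ is a function $f(u,v)=-f(v,u)$ on its
edges. We fix an orientation of each edge and let $\ip{f}{f'}$ be the sum of
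$f(e)f'(e)$ over the edges. Put $\dv f(u)=\sum_v f(u,v)$. The flows with
$\dv f=0$ are the \emph{circulations}. They form a space $Z(G)$ of dimension
$|E|-|V|+1$, whose orthogonal complement consists of the \emph{gradients}
$h(v)-h(u)$. We write $\Pi$ for the orthogonal projection onto $Z(G)$, and we
identify a closed walk with the circulation that it carries.

\citet[Sections 2.1 and 2.3]{HR11} describe the anti-potential games as follows.
\begin{itemize}
\item In the symmetric case they are the antisymmetric $l\times l$ matrices with
zero row sums, that is, the circulations on the complete graph $K_l$. The
extended Rock-Paper-Scissors games are the oriented triangles.
\item In the bi-matrix case they are the pairs $(Z,-Z)$, where $Z$ is an
$l\times m$ matrix with zero row and column sums, that is, a circulation on
$K_{l,m}$ with edges oriented from rows to columns. The extended Matching
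Pennies games are given by the rectangles
$[i,i';j,j']=(e_i-e_{i'})\otimes(e_j-e_{j'})$. The gradients are the matrices
$(u_i+v_j)$.
\end{itemize}
In both cases the trace scalar product of games is twice that of flows. We call
triangles and rectangles \emph{short cycles}.

Let $\mathcal B$ be a basis of $Z(G)$. The extreme eigenvalues of its Gram
matrix are the best constants in
\begin{equation}\label{eq:frame}
\lmin\|\Pi f\|^2\le\sum_{t\in\mathcal B}\ip ft^2\le\lmax\|\Pi f\|^2
\qquad\text{for all flows }f,
\end{equation}
and its \emph{condition number} is $\kappa=\sqrt{\lmax/\lmin}$. Conversely,
$\dim Z(G)$ circulations that satisfy the left inequality with a positive
constant form a basis.

For a basis of short cycles, the \emph{denominator} $q$ is the least positive
integer such that all coordinates of all integer circulations lie in
$\frac1q\mathbb Z$. The basis is integral when $q=1$. The \emph{degree} $\Delta$
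is the largest number of its cycles through one edge. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:upper}
\lmax\le4\Delta .
\end{equation}

Hwang and Rey-Bellet use the triangles $N^{(ij)}$ on $\{1,i,j\}$, which we call
the \emph{star basis}, and the adjacent rectangles
$E_\kappa^{(ij)}=-[i,i+1;j,j+1]$.

\begin{proposition}[The bases of Hwang and Rey-Bellet]\label{prop:old}
Both bases are integral. The star basis has $\kappa=\sqrt l$ for $l\ge4$. The
adjacent rectangles have $\kappa=\cot\frac{\pi}{2l}\cot\frac{\pi}{2m}$.
\end{proposition}

\begin{proof}
Up to sign, the coordinates are matrix entries in the first case and partial
sums of entries in the second. On $K_l$ we have
\begin{equation}\label{eq:proj}
\|\Pi f\|^2=\|f\|^2-\frac1l\|\dv f\|^2=\frac1l\sum_\tau\ip f\tau^2 ,
\end{equation}
where $\tau$ runs over all $\binom l3$ triangles. The first equality holds
because the Laplacian of $K_l$ acts as $l$ on functions of mean zero, and the
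second follows by expanding the squares. The coefficients of a combination of
the $N^{(ij)}$ form a flow $y$ on $K_{l-1}$, and the combination has squared
norm $\|y\|^2+\|\dv y\|^2=\|y\|^2+(l-1)\|y-\Pi y\|^2$. So the Gram eigenvalues
are $1$ and $l$.

The Gram matrix of the adjacent rectangles is the Kronecker product of two
tridiagonal matrices with diagonals $-1,2,-1$. The factor of size $l-1$ has
eigenvalues $4\sin^2(k\pi/2l)$, $1\le k<l$, and similarly for $m$.
\end{proof}

Our lower bounds use the coordinate functionals of a basis $\mathcal B$ of short
cycles. For each $t\in\mathcal B$ choose a flow $f_t$ of \emph{smallest support}
such that $\ip{f_t}{z}$ is the $t$-th coordinate of $z$ for all $z\in Z(G)$. Let
$\omega$ be the largest size of these supports. The vectors $\Pi f_t$ form the
dual basis, whose Gram matrix is the inverse of that of $\mathcal B$. Hence
\begin{equation}\label{eq:dual}
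\Big\|\Pi\sum_t a_tf_t\Big\|^2\le\frac1{\lmin}\sum_t a_t^2 .
\end{equation}
For every edge $e$ and every circulation $z$ we have
$z(e)=\sum_t\ip{f_t}z\,t(e)$. Therefore
\begin{equation}\label{eq:ge}
g_e:=\mathbf 1_e-\sum_t t(e)f_t
\quad\text{is a gradient supported on at most $1+\Delta\omega$ edges.}
\end{equation}
Nonzero gradients have large support, so $\Delta$ and $\omega$ cannot both be
small. This use of the dual basis is in the spirit of \citet{BGKSV10}, who show
that good testers of codes must be redundant. The averaging over base points
below is the standard argument for the expansion of the complete complex
\citep{MW09}.

\subsection{Symmetric games}

For $l\ge4$ we have $3\binom{l-1}2>\binom l2$. So two triangles of any basis
share an edge, and they are not orthogonal. Much more is true when the
denominator is small.

\begin{theorem}[Rock-Paper-Scissors bases]\label{thm:symlow}
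\leavevmode\\
(1) For $l\ge7$, every basis of triangles of $K_l$ satisfies
$q\kappa\ge\sqrt{l-2}$.\\
(2) For $l\ge31$, every integral basis of triangles satisfies
$\kappa\ge\sqrt l$. Equality holds if and only if it is the star basis, up to
signs and a relabeling of the strategies.
\end{theorem}

\begin{proof}
(1) Since $l\ge7$, we have $3\binom{l-1}2>2\binom l2$, so $\Delta\ge3$. With
suitable orientations, $\Delta$ triangles through one edge have Gram matrix
$2I+\mathbf{11}^T$. Thus $\lmax\ge\Delta+2$.

There are fewer flows $f_t$ than edges, so $g_e\ne0$ for some edge $e$. A
nonzero gradient on $K_l$ is supported on at least $l-1$ edges. By
\eqref{eq:ge},
\begin{equation}\label{eq:Dw}
\Delta\omega\ge l-2 .
\end{equation}

Take $t$ such that $f_t$ has support of size $\omega$, and let $\nu$ be the
number of triangles $\tau$ of $K_l$ with $\ip{f_t}\tau\neq0$. These scalar
products are coordinates of integer circulations, so they have modulus at least
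$1/q$. By \eqref{eq:proj} and \eqref{eq:dual}, $\nu\le q^2l/\lmin$.

We bound $\nu$ from below in two ways. For each vertex $o$, subtract from $f_t$
the gradient that agrees with it on the edges at $o$. The support of the result
has one edge for each of the $\nu$ triangles that contains $o$, and it has size
at least $\omega$ by minimality. Summing over $o$ gives $\nu\ge l\omega/3$.
Next, each edge of the support of $f_t$ lies in at least $l-1-\omega$ triangles
that contain no other edge of the support. So $\nu\ge\omega(l-1-\omega)$.

Put $j=\min\{\omega,(l-2)/3\}\ge1$. Then $\nu\ge j(l-1-j)$: use the second bound
if $\omega\le l-1-j$, and the first otherwise. Also $\Delta j\ge l-2$, by
\eqref{eq:Dw} and $\Delta\ge3$. Hence
\begin{equation}\label{eq:F}
q^2\kappa^2\ge\frac{(\Delta+2)\,j\,(l-1-j)}l
\ge F(j):=\frac{(l-2+2j)(l-1-j)}l .
\end{equation}
The function $F$ is concave, $F(1)=l-2$, and
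$F(\frac{l-2}3)=\frac{(l-2)(10l-5)}{9l}\ge l-2$. This proves (1).

(2) Let $q=1$ and $l\ge31$. We show that $\omega=1$ forces the star basis and
that $\omega\ge2$ forces $\kappa^2>l$. Proposition \ref{prop:old} then completes
the proof.

If $\omega=1$, the edge supporting $f_t$ lies in $t$ and in no other triangle of
the basis. The remaining $l-1$ edges join any two vertices by a path of length
at most two. They therefore form a star, and the basis consists of the triangles
through its center.

If $\omega\ge4$, then $4\le j\le(l-2)/3$. Both $F(4)=l+1-30/l$ and
$F(\frac{l-2}3)$ exceed $l$, so $\kappa^2>l$.

Let $\omega\in\{2,3\}$, so that $j=\omega$. If $\Delta\omega\ge l+1$, the first
inequality in \eqref{eq:F} gives
$\kappa^2\ge l+\omega-(2\omega+1)(\omega+1)/l>l$. So suppose that
$\Delta\omega\le l$, and take $e$ with $g_e\neq0$. The support of $g_e$ has at
most $l+1<2(l-2)$ edges. Hence $g_e$ is the gradient of a function that is
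constant outside one vertex $v$. That is, $g_e$ equals some $a\ne0$ on the edges
leaving $v$ and vanishes elsewhere.

Give each basis triangle $t$ through $e$ exactly $\omega$ slots, and place the
support edges of $f_t$ in them, one per slot. There are at most $l$ slots. By
\eqref{eq:ge}, every edge at $v$ other than $e$ occupies a slot. Mark one slot
for each such edge, which leaves at most two slots unmarked. Discard each
triangle that has an unmarked slot or that holds an edge which also occupies an
unmarked slot. This discards at most four of at least $(l-2)/3$ triangles, so
two triangles $t,t'$ remain.

The supports of $f_t$ and $f_{t'}$ each consist of $\omega$ edges at $v$ on
which all other terms of \eqref{eq:ge} vanish. So $t(e)f_t$ and $t'(e)f_{t'}$
equal $-a$ on their supports, directed away from $v$. Testing $f_t$ on a
triangle that meets its support once shows that $a$ is an integer. The
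difference $t(e)f_t-t'(e)f_{t'}$ has divergence $\pm a$ at $2\omega$ vertices
and $0$ elsewhere. By \eqref{eq:proj}, its projection has squared norm
$2\omega a^2(1-1/l)$. Now \eqref{eq:dual} gives $1/\lmin\ge\omega(1-1/l)$, and
with \eqref{eq:Dw} we obtain
\[
\kappa^2\ge(\Delta+2)\,\omega\,(1-1/l)\ge(l+2)(1-1/l)>l .\qedhere
\]
\end{proof}

\subsection{Bi-matrix games}

The adjacent rectangles, unlike the star basis, can be improved without giving
up integrality.

\begin{theorem}[Matching Pennies bases]\label{thm:bilow}
Let $2\le l\le m$. Every basis of rectangles of $K_{l,m}$ satisfies
$q\kappa\ge\frac12\sqrt m$, and some integral basis of rectangles has
$\kappa\le\sqrt{8m}$. If $l=2$, every basis of rectangles is integral.
\end{theorem}

\begin{proof}
The $f_t$ and the matrices with constant columns span a space of dimension at
most $(l-1)(m-1)+m<lm$. So some $g_e=(u_i+v_j)$ has $u$ non-constant. It then
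has a nonzero entry in every column, and \eqref{eq:ge} gives
$\Delta\omega\ge m-1$.

Take $f_t$ with support of size $\omega$, and let $\nu$ count the rectangles
$\tau$, up to sign, with $\ip{f_t}\tau\ne0$. The sum of
$(e_i-e_{i'})(e_i-e_{i'})^T$ over $i<i'$ is $lI-\mathbf{11}^T$, and likewise for
columns. Hence $\sum_\tau\ip f\tau^2=lm\|\Pi f\|^2$, and
$\nu\le q^2lm/\lmin$. For each cell $o$, subtract from $f_t$ the gradient that
agrees with it on the row and column of $o$. The support of the result has one
cell for each of the $\nu$ rectangles that has a corner at $o$. Summing over $o$
gives $4\nu\ge lm\,\omega$, so $\omega\le4q^2/\lmin$.

Finally, $\|\Pi\mathbf 1_e\|^2=(1-\frac1l)(1-\frac1m)$ for every cell $e$, so
\eqref{eq:frame} gives $\lmax\ge\Delta m/(m-1)$. Together these bounds give
$q^2\kappa^2\ge m/4$.

For the upper bound take the $(l-1)(m-1)$ rectangles $[i,1;j,i]$ with
$2\le i\le l$ and $j\ne i$. The cell $(i,j)$ belongs to only one of them. So
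they form an integral basis with $\lmin\ge1$. The degree is at most $2m$, and
\eqref{eq:upper} applies.

If $l=2$, a basis is a spanning tree on the columns. Each coordinate of a
circulation is then, up to sign, the sum of its first row over one side of a
tree edge.
\end{proof}

\section{Construction of Well-conditioned Bases}

We now show that large denominators remove the obstruction. The word
\emph{bounded} and the letter $C$ refer to absolute constants, unless a
dependence is stated.

\begin{theorem}[Bounded condition number]\label{thm:main}
There is an absolute constant $C$ such that\\
(1) for every $l\ge3$, the symmetric anti-potential games have a basis of
extended Rock-Paper-Scissors games, and\\
(2) for all $l,m\ge3$, the $l\times m$ anti-potential games have a basis of
extended Matching Pennies games,\\
with degree at most $C$ and with $1/C\le\lmin\le\lmax\le C$. In particular
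$\kappa\le C$.
\end{theorem}

We first find a well-conditioned basis of closed walks of bounded length on a
subgraph that contains a small fraction of the edges. We then use the other
edges to cut these walks into short cycles, without creating linear dependence.

\subsection{Averaging relations}

A spanning tree tests whether a function is constant by comparing the value at
each point with the value at its parent. One violated comparison can shift a
whole subtree, which makes the test ill-conditioned. We compare each point with
an \emph{average} of several parents instead. This uses the same number of
equations, but it spreads errors out. It is also the source of the denominators.
The parents are arranged in a cascade of expanders, as in the codes of
\citet{Spi96}.

We use one result on expanders \citep[Theorem 8.2, after Margulis and
Gabber--Galil]{HLW06}. For every $n\ge1$ there is an explicit $8$-regular
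multigraph on $n^2$ vertices whose adjacency matrix has norm at most $5\sqrt2$
on the functions of mean zero. Put
\[
d=8^{12},\qquad D=4d+1,\qquad L=2d^2 .
\]
Since $(5\sqrt2/8)^{12}<1/4$, the twelfth power of the normalized adjacency
matrix on $4^k$ vertices is a doubly stochastic matrix $M_k$, with entries in
$\frac1d\mathbb Z$, whose norm on the functions of mean zero is at most $1/4$.

\begin{lemma}\label{lem:line}
For every finite nonempty set $X$ there is a family $\Psi(X)$ of $|X|-1$ vectors
of the form $\psi=\sum_{k=1}^d(e_x-e_{y_k})$, with all $y_k\neq x$, such that
every point lies in the support of at most $D$ of them and
\[
\min_{\mu\in\mathbb R}\sum_{x\in X}(h(x)-\mu)^2
\le\sum_{\psi\in\Psi(X)}\ip h\psi^2\qquad\text{for all }h\in\mathbb R^X .
\]
\end{lemma}

\begin{proof}
Split $X$ into layers $V_0,\dots,V_K$ with $|V_k|=4^k$ and a last layer
$V_{K+1}$ with $0\le|V_{K+1}|<4^{K+1}$. Choose maps $\pi:V_k\to V_{k-1}$ that
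are four-to-one for $k\le K$ and at most four-to-one for $k=K+1$. For
$x\in V_k$, $k\ge1$, put
\[
\psi_x=d\,e_x-d\sum_{y\in V_{k-1}}M_{k-1}(\pi x,y)\,e_y .
\]
These vectors have the required form, and a point lies in at most $1+4d$
supports.

Let $h_k$ be the restriction of $h$ to $V_k$. For $k\le K$ write
$h_k=\mu_k+g_k$, where $\mu_k$ is the mean. Put
$\varepsilon(x)=\ip h{\psi_x}/d$. For $1\le k\le K$, the restriction of
$\varepsilon$ to $V_k$ is
\[
\varepsilon_k=(\mu_k-\mu_{k-1})+\big(g_k-(M_{k-1}g_{k-1})\circ\pi\big),
\]
and the two terms are orthogonal. Composition with $\pi$ doubles norms. So
\[
\|g_k\|\le\|\varepsilon_k\|+\tfrac12\|g_{k-1}\|,\qquad
2^k|\mu_k-\mu_{k-1}|\le\|\varepsilon_k\| .
\]
As $g_0=0$, the first inequality gives
$(\sum_k\|g_k\|^2)^{1/2}\le2\|\varepsilon\|$. By the second, the numbers
$a_k=2^k|\mu_k-\mu_K|$ satisfy $a_{k-1}\le\frac12(a_k+\|\varepsilon_k\|)$. As
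$a_K=0$, this gives $(\sum_ka_k^2)^{1/2}\le\|\varepsilon\|$. Thus $h-\mu_K$ has
norm at most $3\|\varepsilon\|$ on $V_0\cup\dots\cup V_K$. On $V_{K+1}$ its norm
is at most $\|\varepsilon\|+2\|g_K\|\le5\|\varepsilon\|$. Altogether
$\|h-\mu_K\|\le8\|\varepsilon\|\le d\|\varepsilon\|$.
\end{proof}

Thus $\Psi(X)$ is a basis of the vectors with sum zero, and its Gram eigenvalues
are at least $1$. Taking tensor products gives the following.

\begin{corollary}\label{cor:walks}
The products $\psi\otimes\phi$, with $\psi\in\Psi(U)$ and $\phi\in\Psi(W)$, form
a basis of $Z(K_{U,W})$ with $\lmin\ge1$. Each is a closed walk
$w_1u_1w_2u_2\cdots w_Lu_Lw_1$ with $u_k\in\operatorname{supp}\psi$,
$w_k\in\operatorname{supp}\phi$ and $w_k\ne w_{k+1}$ (indices modulo $L$).
\end{corollary}

\begin{proof}
The Gram matrix is a Kronecker product. Each $\psi\otimes\phi$ is a sum of $d^2$
rectangles with a common corner, which we traverse one after another.
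\end{proof}

\subsection{Patches}

The next device replaces one linear equation by several short ones with
auxiliary variables. \citet{DKPZ22} also encode linear equations by
triangulated surfaces, allowing polynomial losses in the condition number. Here
we can afford only a constant loss, and we must end with an exact basis of a
prescribed graph.

Fix a connected spanning subgraph $H$ of $G$, the \emph{core}. A \emph{patch} of
size $s\ge0$ consists of distinct edges $e_1,\dots,e_s$ outside $H$ and short
cycles $t_1,\dots,t_s$, such that $t_k$ contains $e_k$ and its other edges lie
in $H\cup\{e_1,\dots,e_{k-1}\}$. A patch may have one more short cycle $t_0$,
its \emph{closing cycle}, contained in $H\cup\{e_1,\dots,e_s\}$.

By subtracting multiples of $t_s,\dots,t_1$ from $t_0$ we can clear the edges
$e_s,\dots,e_1$ in turn. What remains is a circulation $z$ on $H$, the
\emph{residue} of the patch. It is characterized by the property that
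$\ip f{t_0}=\ip fz$ whenever $f$ is orthogonal to $t_1,\dots,t_s$.

\begin{lemma}\label{lem:patch}
Consider patches of size at most $s_0$ whose lists $e_1,\dots,e_s$ partition the
edges outside $H$. Suppose that each core edge is used by at most $b$ patches,
and that the residues form a basis of $Z(H)$ with least Gram eigenvalue at least
$\lambda>0$. Then the cycles of all the patches form a basis of $Z(G)$ for which
$\Delta$, $\lmax$ and $1/\lmin$ are bounded in terms of $s_0$, $b$ and
$\lambda$.
\end{lemma}

\begin{proof}
Constants in this proof depend on $s_0,b,\lambda$. The number of cycles is
$|E(G)|-|E(H)|+\dim Z(H)=\dim Z(G)$. An edge outside $H$ is used only by its own
patch, so $\Delta$ is bounded, and \eqref{eq:upper} bounds $\lmax$.

Let $f$ be a flow, and let $\rho^2$ be the sum of $\ip ft^2$ over all the
cycles. Adding a gradient changes neither $\rho$ nor $\Pi f$, so we may assume
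that $f|_H\in Z(H)$. Each residue is a combination of the cycles of its patch
with bounded coefficients. Hence
$\lambda\|f|_H\|^2\le\sum_z\ip fz^2\le C\rho^2$. In each patch, solve for
$f(e_1),\dots,f(e_s)$ in turn. Each is a combination, with bounded coefficients,
of the numbers $\ip f{t_k}$ and of the values of $f$ on the core edges used by
the patch. Squaring and summing over the patches gives
$\|\Pi f\|^2\le\|f\|^2\le C\rho^2$.
\end{proof}

\subsection{Symmetric games}

We prove Theorem \ref{thm:main}(1). For bounded $l$ the star basis suffices, so
let $l$ be large. Split the strategies into a set $U$ of size
$r=\lceil\eta l\rceil$ and its complement $W$, where $\eta\le1/4$ is a small
absolute constant. The core is $K_{U,W}$.

For each walk $w_1u_1\cdots w_Lu_Lw_1$ of Corollary \ref{cor:walks}, choose
distinct \emph{auxiliary} vertices $x_1,\dots,x_L\in W$ that are not on the
walk. Form the following patch, with indices modulo $L$.
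\begin{center}
\begin{tabular}{lll}
\hline
edge & triangle & range\\
\hline
$w_kx_k$ & $w_k\,x_k\,u_k$ & $1\le k\le L$\\
$x_kw_{k+1}$ & $x_k\,w_{k+1}\,u_k$ & $1\le k\le L$\\
$x_{k-1}x_k$ & $x_{k-1}\,w_k\,x_k$ & $1\le k\le L$\\
$x_1x_k$ & $x_1\,x_{k-1}\,x_k$ & $3\le k\le L-1$\\
\hline
\end{tabular}
\end{center}
The closing cycle is $x_1x_{L-1}x_L$. Suppose that $f$ is orthogonal to the
triangles in the table. Reading the table from the bottom up, we find that the
sum of $f$ around the closing cycle equals
\[
\sum_kf(x_{k-1},x_k)=\sum_k\big(f(w_k,x_k)+f(x_k,w_{k+1})\big)
=\sum_k\big(f(w_k,u_k)+f(u_k,w_{k+1})\big).
\]
So the residue is the given walk. There are only about $\eta l^2$ walks, and a
greedy choice, given in the Appendix, finds room for all their patches.

\begin{lemma}\label{lem:greedy}
There are absolute constants $\eta\in(0,1/4]$ and $l_0$ such that for $l\ge l_0$
the auxiliary vertices can be chosen with two properties. No edge inside $W$
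belongs to two patches, and each pair $(u,x)$ occurs as $(u_k,x_k)$ at most
$8LD$ times.
\end{lemma}

A core edge $uw$ is used by such a patch only if both $u$ and $w$ lie on its
walk, or if $(u,w)=(u_k,x_k)$ for some $k$. This happens for at most $D^2+8LD$
patches.

Each remaining edge inside $U$ or inside $W$ becomes a patch of size one with no
closing cycle. Number the vertices on each side $0,1,2,\dots$, and complete the
edge with ends numbered $a$ and $a'$ to a triangle by the vertex numbered
$a+a'\bmod r$ on the other side. A core edge is used by at most
$l/r+2\le1/\eta+2$ of these patches. Lemma \ref{lem:patch} and Corollary
\ref{cor:walks} now give Theorem \ref{thm:main}(1).\qed

\subsection{Bi-matrix games}

With two rows, a rectangle can only compare a payoff difference in one column
with the same difference in another. A third row allows us to add such
comparisons, as in von Staudt's construction of sums by parallel lines.

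\begin{proposition}[Few rows]\label{prop:few}
For $n\ge3$ and $m\ge1$, the space $Z(K_{n,m})$ has a basis of rectangles for
which $\Delta$, $\lmax$ and $1/\lmin$ are bounded in terms of $n$ alone. (For
$m=1$ the basis is empty.)
\end{proposition}

\begin{proof}
Let $X$ be a set of $s=\lceil m/(2dn)\rceil$ columns. The core $H$ consists of
the cells in row $n$ or in a column of $X$. The vectors $(e_i-e_n)\otimes\psi$,
with $i<n$ and $\psi\in\Psi(X)$, form a basis of $Z(H)$. It has $\lmin\ge1$,
because the $e_i-e_n$ have Gram matrix $I+\mathbf{11}^T$.

We have $2dn(s-1)\le m-1$, and hence $2d(n-1)(s-1)\le m-s$. So each pair
$(i,\psi)$ can be given its own $2d$ columns $j_1,\dots,j_{2d}$ outside $X$.
Write $\psi=\sum_{k=1}^d(e_x-e_{y_k})$, put $j_0=x$, and choose a row
$i'\notin\{i,n\}$. For $k=1,\dots,d$ in turn, add the following four cells to
the patch.
\begin{center}
\begin{tabular}{ll}
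\hline
cell & rectangle\\
\hline
$(i,j_{2k-1})$ & $[i,n;\,j_{2k-1},y_k]$\\
$(i',j_{2k-1})$ & $[i',i;\,j_{2k-1},j_{2k-2}]$\\
$(i,j_{2k})$ & $[i,n;\,j_{2k},x]$\\
$(i',j_{2k})$ & $[i',n;\,j_{2k},j_{2k-1}]$\\
\hline
\end{tabular}
\end{center}
The closing cycle is $[i',n;j_{2d},x]$. Let $f$ be orthogonal to the rectangles
in the table, and put $\alpha=f(i,\cdot)-f(n,\cdot)$ and
$\beta=f(i',\cdot)-f(n,\cdot)$. The first and third lines give
$\alpha(j_{2k-1})=\alpha(y_k)$ and $\alpha(j_{2k})=\alpha(x)$. The second and
fourth then give $\beta(j_{2k})-\beta(j_{2k-2})=\alpha(y_k)-\alpha(x)$. So the
closing cycle has value $\beta(j_{2d})-\beta(x)=-\ip\alpha\psi$, and the residue
is $-(e_i-e_n)\otimes\psi$.

Choose a map $p$ from the columns to $X$ that is at most $2dn$-to-one. Each
remaining cell $(i,j)$ outside the core becomes a patch of size one, with
rectangle $[i,n;j,p(j)]$. The number of patches that use any one column is
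bounded in terms of $n$. So Lemma \ref{lem:patch} applies.
\end{proof}

This proves Theorem \ref{thm:main}(2) when $\min\{l,m\}\le L$. The remaining
case combines Proposition \ref{prop:few} with patches like those of Section 3.3,
and is treated in the Appendix.

\section{Applications of the Bases}

\subsection{Cycle criteria}

Let $\mathcal M$ be the space of symmetric potential games, and let
$\bar{\mathcal M}$ and $\bar{\mathcal N}$ be the spaces of bi-matrix potential
and zero-sum games. As in \citet{HR11}, each includes the passive games, in
which no player's payoff depends on that player's own strategy. The Euclidean
distance from a game to one of these spaces is the norm of its projection onto
the orthogonal complement. Moreover $\bar{\mathcal N}^\perp$ consists of the
pairs $(Z,Z)$ with $Z\in Z(K_{l,m})$ \citep[Section 2.3]{HR11}. So
\eqref{eq:frame} and Theorem \ref{thm:main} give the following, where $\asymp$
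means equality up to absolute constant factors.

\begin{corollary}[Minimal cycle criteria]
For $l\ge3$ there is a list of $\binom{l-1}2$ triples $(i,j,k)$ such that every
symmetric game $A$ with $l$ strategies satisfies
\[
\operatorname{dist}(A,\mathcal M)^2\asymp
\sum_{(i,j,k)}(a_{ij}+a_{jk}+a_{ki}-a_{ji}-a_{kj}-a_{ik})^2 .
\]
For $l,m\ge3$ there is a list of $(l-1)(m-1)$ rectangles $t$ such that every
$l\times m$ game $(A,B)$ satisfies
\[
\operatorname{dist}((A,B),\bar{\mathcal M})^2\asymp\sum_t\ip{A-B}t^2,\qquad
\operatorname{dist}((A,B),\bar{\mathcal N})^2\asymp\sum_t\ip{A+B}t^2 .
\]
\end{corollary}

The length of each list is the codimension of the subspace. No shorter list of
linear equations can even characterize the subspace.

\subsection{Hypertrees}

Attach a set of triangles to $K_l$. The resulting complex $T$ is a
\emph{hypertree} if the triangles form a basis of $Z(K_l)$ \citep{Kal83}. The
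finite group $H_1(T;\mathbb Z)$ is the quotient of the integer circulations by
the integer span of the triangles, so its exponent is the denominator $q$. The
upper Laplacian on edges is $\partial_2\partial_2^T$, where the columns of
$\partial_2$ are the triangles. Its nonzero eigenvalues are those of the Gram
matrix $\partial_2^T\partial_2$. Theorems \ref{thm:main} and \ref{thm:symlow}
therefore take the following form.

\begin{corollary}[Expanding hypertrees]
There is an absolute constant $C$ such that for every $l\ge3$ some hypertree on
$l$ vertices has at most $C$ triangles on each edge and has all nonzero
eigenvalues of its upper Laplacian in $[1/C,C]$. For $l\ge7$, the first homology
group of any hypertree with this spectral property contains an element of order
at least $\sqrt{l-2}/C$.
\end{corollary}

Ordinary trees behave differently. By the case $l=2$ of Theorem
\ref{thm:bilow}, the extreme nonzero Laplacian eigenvalues of a tree on $m\ge2$
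vertices have ratio at least $m/4$.

\section{Conclusion}

We have found the order of the best condition number of a basis of
Rock-Paper-Scissors or Matching Pennies games, for two player games of every
size. For at least 31 strategies, the symmetric basis of Hwang and Rey-Bellet
cannot be improved at all among integral bases. Their bi-matrix basis can be
improved to order $\sqrt m$, and no further, among integral bases. Once
fractional coordinates are allowed and each player has at least three
strategies, the dependence on the size of the game disappears.

We have not determined the best constant. For symmetric games with $l\ge7$,
three triangles through one edge show that $\kappa\ge\sqrt{5/2}$, which is very
far from our upper bound. We also leave open the corresponding question for
games with more than two players.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:greedy}}

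There are fewer than $rl$ walks. A vertex of $W$ lies on at most $Dr$ of them,
and a vertex of $U$ lies on at most $Dl$. Put $\theta=1/(64L^2)$. We treat the
walks one at a time and choose $x_1,\dots,x_L$ in order. We also require that no
vertex be auxiliary in more than $\theta l+1$ patches. A patch has size at most
$4L$, so at every stage a vertex meets at most $4L(\theta l+1+Dr)$ of the edges
inside $W$ that have been used.

When choosing $x_k$ we exclude the following vertices.
\begin{enumerate}
\item The vertices $w_1,\dots,w_L,x_1,\dots,x_{k-1}$, and those joined to one of
them by a used edge inside $W$. There are at most $2L+8L^2(\theta l+1+Dr)$.
\item Those that have been auxiliary at least $\theta l$ times. There are at
most $Lrl/(\theta l)=Lr/\theta$.
\item Those $x$ for which $(u_k,x)$ has already occurred $8LD$ times. The vertex
$u_k$ is visited at most $LDl$ times by all the walks, so there are at most
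$l/8$.
\end{enumerate}
The excluded vertices and $U$ together number at most $l/4+C_1(r+1)$, where
$C_1\ge1$ does not depend on $\eta$. Take $\eta=1/(4C_1)$. This number is then
at most $l/2+2C_1$, which is less than $l$ for large $l$. So a choice is always
available, and every such choice preserves the required properties.\qed

\subsection{Proof of Theorem \ref{thm:main}(2) for $l,m>L$}

Split the rows into groups of sizes between $L+1$ and $2L+1$, and choose a
\emph{leader} in each group. Do the same for the columns. Let $R$ and $X$ be the
sets of leading rows and columns, of sizes $r$ and $s$. The core $H$ consists of
the cells in a leading row or a leading column.

\medskip\noindent\emph{A basis for the core.} Take
\begin{enumerate}
\item[(a)] the products $\psi\otimes\phi$ with $\psi\in\Psi(R)$ and
$\phi\in\Psi(X)$;
\item[(b)] for each row group $I$, the basis of Proposition \ref{prop:few} on
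$I\times X$;
\item[(c)] for each column group $J$, the transposed basis on $R\times J$.
\end{enumerate}
Their number is $(r-1)(s-1)+(l-r)(s-1)+(r-1)(m-s)=\dim Z(H)$. Let $f$ be a flow
on $H$, and let $\rho^2$ be the sum of the squares of its scalar products with
these vectors. By Corollary \ref{cor:walks} we can subtract a gradient so that
$\sum_{R\times X}f^2\le\rho^2$.

Consider a row group $I$ with leader $p$, and let $\rho_I^2$ be its contribution
to $\rho^2$ through (b). By Proposition \ref{prop:few}, we have
$f(i,x)=u_i+v_x+\xi(i,x)$ on $I\times X$, with $\|\xi\|\le C\rho_I$. Subtract
the constant $u_i-u_p$ from each row $i\in I\setminus\{p\}$. This subtracts a
gradient and leaves the leading rows unchanged. Afterwards
$f(i,x)=f(p,x)+\xi(i,x)-\xi(p,x)$, so
\[
\sum_{I\times X}f^2\le C\Big(\rho_I^2+\sum_{x\in X}f(p,x)^2\Big).
\]
Treat the column groups in the same way, which leaves the leading columns
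unchanged. Summing gives $\|f\|^2\le C\rho^2$. Hence (a)--(c) form a basis of
$Z(H)$ with $\lmin\ge1/C$.

\medskip\noindent\emph{The patches.}
Each rectangle in (b) and (c) is the closing cycle, and the residue, of a patch
of size zero. Give each $\psi\in\Psi(R)$ its own row group $I(\psi)$, and each
$\phi\in\Psi(X)$ its own column group $J(\phi)$. Write $\psi\otimes\phi$ as a
closed walk $p_1x_1\cdots p_Lx_Lp_1$ with $p_k\in R$ and $x_k\in X$. Choose
distinct non-leading rows $i_1,\dots,i_L\in I(\psi)$ and distinct non-leading
columns $j_1,\dots,j_L\in J(\phi)$. Form the following patch, with indices
modulo $L$.
\begin{center}
\begin{tabular}{lll}
\hline
cell & rectangle & range\\
\hline
$(i_k,j_k)$ & $[i_k,p_k;\,j_k,x_k]$ & $1\le k\le L$\\
$(i_k,j_{k+1})$ & $[i_k,p_{k+1};\,j_{k+1},x_k]$ & $1\le k\le L$\\
$(i_k,j_1)$ & $[i_{k-1},i_k;\,j_1,j_k]$ & $2\le k\le L-1$\\
\hline
\end{tabular}
\end{center}
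The closing cycle is $[i_{L-1},i_L;j_1,j_L]$. Suppose that $f$ is orthogonal to
the rectangles in the table. Using the last line and then the first two, we find
that the value of $f$ on the closing cycle is
\[
\sum_k\big(f(i_k,j_k)-f(i_k,j_{k+1})\big)
=-\sum_k\big(f(p_k,x_k)-f(p_{k+1},x_k)\big).
\]
Indeed, the terms $f(i_k,x_k)$ cancel and the terms $f(p_k,j_k)$ telescope. So
the residue is $-\psi\otimes\phi$.

The cells listed in this patch lie in the block $I(\psi)\times J(\phi)$, so
different patches list disjoint cells. A given row is used for at most $D$
choices of $\psi$, and a given column for at most $D$ choices of $\phi$. Hence a
core cell is used by at most $D^2$ of these patches.

Each remaining cell $(i,j)$ outside the core becomes a patch of size one, whose
rectangle is formed with the leaders of $i$ and $j$. This rectangle lies in a
single block, and blocks have bounded size. The families (b) and (c) have
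bounded degree. So every core cell is used by a bounded number of patches, and
Lemma \ref{lem:patch} completes the proof.\qed

\end{document}
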